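# CONVERGENCE OF QUANTIZED SYSTEMS WHICH LEARN WITHOUT A TEACHER: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given of Fralick's theorem that a Bayes detector, built on finitely many candidate signals and supplied with unclassified observations, converges to the candidate of least risk. The true signal need not be a candidate. The proof is one integration over the decision threshold, followed by the strong law of large numbers.

As in Fralick's argument, the risks are compared at every loss ratio, the likelihood ratios are finite, and the expected log-likelihood differences exist. Examples show that none of these conditions can be deleted. In particular, the printed statement is false if read at a single loss ratio. Strict inequality of the risks, which Fralick uses at every loss ratio, is needed here at only one.

For a continuous family with a compact parameter set, it is also shown that a system with finitely many registers comes arbitrarily close to the risk attainable when the signal is known.

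## CONTENTS

I. Introduction
II. The Learning System and Its Risk
III. Properties of Quantized Systems
IV. Summary of Results and Suggestions for Future Work
Appendices A, B, C. Proofs of Theorems 1, 2, 3
Appendix D. Counterexamples
References

## I. INTRODUCTION

This report explains why a detector which is never told its errors can nevertheless settle on the decision rule of least risk.

### A. THE DETECTION PROBLEM

Each observation in a sequence contains either noise alone or a signal with an unknown parameter. In 1965 Fralick [Ref. 1] gave a recursion for the posterior distribution of this parameter. To keep the memory finite, he restricted the parameter to a finite set of candidates, which usually omits the true value.

His main convergence result, Theorem 2 of Ref. 1, states that the posterior concentrates on the candidate whose decision rule has least risk. The difficulty is that the recursion ranks candidates by the likelihood of unclassified data, whereas the hypothesis ranks them by classification errors.

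### B. THE STATEMENT TO BE PROVED

Three conditions are used in Ref. 1 without being repeated in the statement of its Theorem 2.

1. The risk comparison holds at every loss ratio. It is invoked for all thresholds at Eqs. (C.40) and (C.44).
2. The expected difference of log likelihoods exists. This is the quantity $E_{q,j}$ of that proof. We allow it to be infinite.
3. The likelihood ratios are finite. Perfectly detectable signals are set aside in Sec. VI-A.

We prove the theorem under these conditions and add no others. Appendix D shows that it becomes false when any one of them is deleted.

### C. RELATED WORK

Fralick's proof has three stages. He argues by contradiction that one likelihood ratio is stochastically larger than the others, approximates a logarithm by step functions, and applies a separate convergence theorem (his Theorem 5). The stochastic ordering, his Eq. (C.38), is false in general (Appendix D, part 4). We know of no later proof of the theorem. Our comparisons refer to the 1965 report; we have not examined its 1967 journal version.

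In 1966 Berk [Ref. 2] showed, under regularity conditions, that a posterior based on an incorrect model concentrates where the expected log likelihood is largest. For finitely many candidates this is just the strong law, as in Fralick's Theorem 5. The last step of our proof is this standard argument.

Shuford, Albert, and Massengill in 1966 [Ref. 3] and Schervish in 1989 [Ref. 4] represented proper scoring rules as mixtures of cost-weighted errors. Reid and Williamson [Ref. 5] developed the connection with divergences. Ehm, Gneiting, Jordan, and Krüger [Ref. 6], and later Krüger and Ziegel [Ref. 7], used such mixtures to study forecasts which are better at every threshold. This is the closest earlier work. Our integral identity is an instance of the same principle, which we do not claim as new.

The expression of risk through the unclassified mixture and one known class is familiar in learning from positive and unlabeled data; see du Plessis, Niu, and Sugiyama [Ref. 8].

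### D. ORGANIZATION, APPROACH, AND SIGNIFICANT RESULTS

A proof could be assembled from the literature by choosing a suitable convex function, applying the representation theorem of Ref. 6, and identifying the resulting score with the log likelihood of the mixture. We need none of these steps. When the risk is written as in Ref. 8, its noise term carries a factor $\alpha+\gamma$, where $\alpha$ is the ratio of the class probabilities and $\gamma$ is the threshold. We divide by this factor and integrate. The noise term becomes a constant, and the other term becomes the log likelihood.

Chapter II defines the system, and Chapter III states the results. Theorems 1 and 2 keep Fralick's numbers. **The complete proof of the main theorem is Appendix B**, which uses only Chapter II, Tonelli's theorem, and the strong law. The remaining material concerns finite memory and the role of the hypotheses. We do not treat the martingale theorems which Fralick credits to Daly and Braverman.

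## II. THE LEARNING SYSTEM AND ITS RISK

### A. THE MODEL

The signal is present with known probability $p_1\in(0,1)$ and absent with probability $p_2=1-p_1$. An observation has law $F$ in the first case and a known law $G$ in the second. Thus the learning observations $X_1,X_2,\dots$ are independent with law

$$M=p_1F+p_2G .$$

Expectation under $M$ is written $E$, and $\alpha=p_2/p_1$.

The candidates $\theta_1,\dots,\theta_Q$ specify signal laws $\ell_j\,dG$. Their likelihood ratios satisfy

$$0\le \ell_j<\infty,\qquad \int \ell_j\,dG=1 .$$

Candidate $j$ gives an unclassified observation the density $p_1(\alpha+\ell_j)$ relative to $G$. For positive initial weights $P_0(j)$, Bayes' rule therefore yields

$$P_k(j)=c_k\,P_0(j)\prod_{i=1}^k\bigl(\alpha+\ell_j(X_i)\bigr),\tag{2.1}$$

where $c_k$ makes the weights sum to one.

Let a miss cost $1$ and a false alarm cost $L>0$, and put $\gamma=L\alpha$. Fralick's *quantized system* declares a signal in a new observation $x$ when $\sum_jP_k(j)\ell_j(x)>\gamma$.

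### B. THE RISK

The rule which declares a signal on a set $A$ has risk

$$\rho(A)=p_1\bigl(1-F(A)\bigr)+p_1\gamma\,G(A).\tag{2.2}$$

Substituting $p_1F=M-p_1\alpha G$ gives

$$\rho(A)=p_1-M(A)+p_1(\alpha+\gamma)\,G(A).\tag{2.3}$$

We write $\rho_j(\gamma)=\rho(\{\ell_j>\gamma\})$ for the true risk of the Bayes rule designed for candidate $j$. We write $r_k(\gamma)$ for the risk of the quantized system, given $X_1,\dots,X_k$.

## III. PROPERTIES OF QUANTIZED SYSTEMS

This chapter states when good candidates exist and when a learning system finds them.

### A. SYSTEM REALIZABILITY

In Theorems 1 and 3 the noise has density $g$ and the signal densities form a family $\{f_\theta:\theta\in\Phi\}$. The true value is $\hat\theta\in\Phi$, and $\rho^*(\gamma)$ is the least risk attainable when $\hat\theta$ is known.

**Theorem 1.** *Let $\Phi\subset\mathbb R^d$ be compact, and let $f_\theta(x)$ be continuous in $\theta$ for each $x$. For every $\epsilon>0$ there are finitely many candidates in $\Phi$ such that*

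$$\min_j\rho_j(\gamma)\le\rho^*(\gamma)+\epsilon\qquad\text{for all }\hat\theta\in\Phi\text{ and }\gamma>0 .$$

The proof is in Appendix A. Fralick states this result for bounded $\Phi$, but his proof uses uniform continuity. Boundedness alone is insufficient (Appendix D, part 5).

### B. CONVERGENCE OF THE QUANTIZED SYSTEM

In the main theorem $F$ may be any probability law. Fix a candidate $q$, and put

$$Z_j=\log\frac{\alpha+\ell_q}{\alpha+\ell_j},\qquad D_j=\int_0^\infty\frac{\rho_j(\gamma)-\rho_q(\gamma)}{\alpha+\gamma}\,d\gamma .$$

**Theorem 2.** *In the model of Chapter II, suppose that for each $j\ne q$:*

*(i) $\rho_q(\gamma)\le\rho_j(\gamma)$ for all $\gamma>0$, with strict inequality for at least one $\gamma$;*

*(ii) $EZ_j$ exists, that is, at least one of $EZ_j^+$ and $EZ_j^-$ is finite.*

*Then, with probability one, $P_k(q)\to1$ and $P_k(j)\to0$ for $j\ne q$. More precisely,*

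$$\frac1k\log\frac{P_k(q)}{P_k(j)}\longrightarrow D_j\in(0,\infty].\tag{3.1}$$

The proof is in Appendix B. It treats one $j$ at a time, so it also covers ties. If several candidates share the risk curve of $q$, and (i) and (ii) hold for all the others, then the tied candidates have total weight tending to one.

Convergence of performance follows. With probability one, $\sum_jP_k(j)\ell_j(x)\to\ell_q(x)$ for all $x$. Bounded convergence in (2.2) then gives $r_k(\gamma)\to\rho_q(\gamma)$ whenever $M(\ell_q=\gamma)=0$. This includes every $\gamma$ if $\ell_q(X)$ has a density, as it does in Fralick's proof.

### C. EXAMPLE

Let $G=N(0,I)$ and $F=N(s,I)$. Let the candidates be $N(s_j,I)$, with a common norm $|s_j|=b>0$. Rule $j$ declares a signal when

$$\langle s_j,x\rangle>b^2/2+\log\gamma .$$

All these rules have the same false-alarm probability, and the miss probability is strictly decreasing in $\langle s_j,s\rangle$. A candidate which is strictly best at one loss ratio is therefore strictly best at all of them. Since $|Z_j(x)|\le|\langle s_q-s_j,x\rangle|$, condition (ii) holds as well. The system converges to the candidate most correlated with the true signal, provided that candidate is unique.

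### D. SYSTEMS WITH NO UNIFORMLY BEST CANDIDATE

Fralick's purpose in combining his Theorems 1 and 2 was to obtain a finite system with nearly optimum performance. The candidates supplied by Theorem 1 need not satisfy (i), so we give two direct routes to that conclusion.

The first uses a *counting system*, which is empirical risk minimization in the manner of Ref. 8. For a fixed $\gamma$ it stores the $Q$ running sums

$$S_k(j)=\sum_{i=1}^k\Bigl[\mathbf 1\{\ell_j(X_i)>\gamma\}-p_1(\alpha+\gamma)\,G(\ell_j>\gamma)\Bigr]\tag{3.2}$$

and uses the rule with the largest sum. As in Ref. 1, memory is measured by the number of stored real quantities.

The second keeps Fralick's system and requires a condition on the relative entropy

$$K(\theta,\theta')=\int m_\theta\log\frac{m_\theta}{m_{\theta'}},\qquad m_\theta=p_1f_\theta+p_2g .$$

**Theorem 3.** *Assume the hypotheses of Theorem 1, and let $\epsilon>0$.*

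*(a) For any finite candidate set and any fixed $\gamma$, with probability one the counting system has risk $\min_j\rho_j(\gamma)$ for all large $k$. For the candidates of Theorem 1 this is at most $\rho^*(\gamma)+\epsilon$.*

*(b) Suppose also that $K(\theta,\theta')\to0$ as $\theta\to\theta'$, for each $\theta'\in\Phi$. Then there is a finite candidate set such that, for every $\hat\theta$ and $\gamma$, the quantized system satisfies $\limsup_k r_k(\gamma)\le\rho^*(\gamma)+\epsilon$ with probability one.*

The proof is in Appendix C.

## IV. SUMMARY OF RESULTS AND SUGGESTIONS FOR FUTURE WORK

### A. RESULTS

1. For finite likelihood ratios, the expected log-likelihood difference of two candidates, when it exists, is the integral of their risk difference against $d\gamma/(\alpha+\gamma)$. This proves Fralick's convergence theorem, with risks compared at all loss ratios, and identifies the exponential rate.
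2. At a single loss ratio the Bayes recursion may select the worse candidate. The counting system eventually selects a best one, with the same number of registers.

### B. PROBLEMS FOR ADDITIONAL RESEARCH

Equation (2.3) relies on a noise law and class probabilities which are known and common to all candidates. It would be useful to know which comparisons of risk govern the posterior when these must also be learned, or when there are more than two classes.

## APPENDIX A. PROOF OF THEOREM 1

Let $f=f_{\hat\theta}$, and let $f'$ be any density. Put $A=\{f>\gamma g\}$ and $A'=\{f'>\gamma g\}$. On the symmetric difference of these sets, $\gamma g$ lies between $f$ and $f'$. Hence (2.2) gives the standard plug-in bound [Ref. 9, Ch. 2]

$$\rho(A')-\rho^*(\gamma)=p_1\int_{A\triangle A'}|f-\gamma g|\le p_1\|f-f'\|_1.\tag{A.1}$$

By dominated convergence (Scheffé's argument),

$$\|f_\theta-f_{\theta'}\|_1=2\int(f_{\theta'}-f_\theta)^+\longrightarrow0\qquad\text{as }\theta\to\theta' .$$

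The family is therefore compact in $L^1$. Take a finite $\epsilon$-net in it as the candidate set and apply (A.1). ∎

## APPENDIX B. PROOF OF THEOREM 2

Fix $j\ne q$, and let $u(x,\gamma)=\mathbf 1\{\ell_q(x)>\gamma\}-\mathbf 1\{\ell_j(x)>\gamma\}$. By (2.3),

$$\frac{\rho_j(\gamma)-\rho_q(\gamma)}{\alpha+\gamma}=\int\frac{u}{\alpha+\gamma}\,dM-p_1\int u\,dG.\tag{B.1}$$

For each $x$,

$$\int_0^\infty\frac{u}{\alpha+\gamma}\,d\gamma=Z_j,\qquad\int_0^\infty u\,d\gamma=\ell_q-\ell_j .$$

Integrating (B.1) over $\gamma$ therefore gives

$$D_j=EZ_j-p_1\int(\ell_q-\ell_j)\,dG=EZ_j.\tag{B.2}$$

To justify the interchange, apply Tonelli's theorem to $u^+$ and $u^-$. For fixed $x$ the function $u$ does not change sign. Its two parts thus contribute $EZ_j^\pm$, of which one is finite by (ii), and $\int(\ell_q-\ell_j)^\pm dG\le1$.

The left side of (B.1) is right-continuous in $\gamma$, because tail probabilities are. By (i) it is nonnegative everywhere and positive at some point, hence on an interval. Thus $D_j>0$.

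By (2.1), (B.2), and the strong law of large numbers, which also holds when the mean is $+\infty$,

$$\frac1k\log\frac{P_k(q)}{P_k(j)}=\frac1k\log\frac{P_0(q)}{P_0(j)}+\frac1k\sum_{i=1}^kZ_j(X_i)\longrightarrow D_j>0$$

with probability one. Hence $P_k(j)\to0$ for each of the finitely many $j\ne q$, and $P_k(q)\to1$. ∎

## APPENDIX C. PROOF OF THEOREM 3

### 1. The Counting System

By (2.3) and the strong law, $S_k(j)/k\to p_1-\rho_j(\gamma)$ with probability one for each $j$. There are finitely many candidates, so for large $k$ every maximizer of $S_k(j)$ minimizes $\rho_j(\gamma)$. ∎

### 2. The Quantized System

Each $\theta'$ has a neighborhood on which $K(\cdot,\theta')<\epsilon^2/2$. Cover $\Phi$ by finitely many of these neighborhoods, and take the corresponding points $\theta'$ as candidates.

Given $\hat\theta$, put $K_j=K(\hat\theta,\theta_j)\in[0,\infty]$, and choose $q$ with $K_q<\epsilon^2/2$. Then $EZ_j=K_j-K_q$. By (2.1) and the strong law, $P_k(j)\to0$ with probability one whenever $K_j\ge\epsilon^2/2$.

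For every other $j$, Pinsker's inequality $\|m_\theta-m_{\theta'}\|_1^2\le2K(\theta,\theta')$ [Ref. 10, Lemma 2.5] gives $\|m_{\hat\theta}-m_{\theta_j}\|_1<\epsilon$. Applying (A.1) to $f'=\sum_jP_k(j)f_{\theta_j}$, we obtain

$$r_k(\gamma)-\rho^*(\gamma)\le\sum_jP_k(j)\,\|m_{\hat\theta}-m_{\theta_j}\|_1\le\epsilon+o(1).\qquad∎$$

## APPENDIX D. COUNTEREXAMPLES

These examples are not used in the proofs. In parts 1, 2, and 4 the noise is $G=N(0,1)$ and the candidate labeled $c$ is $N(c,1)$, so that $\ell_c(x)=e^{cx-c^2/2}$.

### 1. One Loss Ratio Is Not Enough

Take $F=N(1,1)$ and $\gamma=e$. For $c>0$, rule $c$ declares a signal when $x>c/2+1/c$. The unique optimal cutoff is $3/2$. It is attained by $c=2$ and by no $c\in(1,2)$. Hence candidate $2$ has strictly smaller risk than any $c\in(1,2)$.

On the other hand, $K(1,2)>0$, whereas

$$K(1,c)\le E|\log\ell_1-\log\ell_c|\longrightarrow0\qquad\text{as }c\to1 .$$

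Choose $c\in(1,2)$ with $K(1,c)<K(1,2)$, and use the candidates $\{c,2\}$. By the strong law, $P_k(2)\to0$ with probability one.

### 2. Condition (ii) Cannot Be Deleted

Use the candidates $q=1$ and $j=-1$. Let $F$ be the law of $1+C$, where $C$ is standard Cauchy. The two decision regions are $\{x>t\}$ and $\{x<-t\}$, with $t=\frac12+\log\gamma$. They have equal probability under $G$, while

$$F(x>t)=\Pr\{C>t-1\}>\Pr\{C>t+1\}=F(x<-t).$$

Thus (i) holds strictly at every $\gamma$.

The function $Z_j(x)-x$ is continuous and has finite limits at $\pm\infty$, so $|Z_j(x)-x|\le B$ for some constant $B$. Given that $n$ of the first $k$ observations contain a signal, their total $X_1+\dots+X_k$ has the law of $n(1+C)$ plus an independent $N(0,k-n)$ variable. The sample mean therefore converges in law to $p_1(1+C)$, and

$$\liminf_k\Pr\Bigl\{\sum_{i\le k}Z_j(X_i)<-k\Bigr\}\ge\Pr\{p_1(1+C)<-B-1\}>0 .$$

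Hence $P_k(q)$ does not tend to one, even in probability.

### 3. Infinite Likelihood Ratios Cannot Be Admitted

Adjoin two points to the real line, and keep $G=N(0,1)$. On the line, let $F$ and candidate $q$ both equal $\frac12N(1,1)$, and let candidate $j$ equal $\frac12N(-1,1)$. At the new points, give $F$ and candidate $j$ the masses $(\frac14,\frac14)$, and give candidate $q$ the masses $(\delta,\frac12-\delta)$, where $0<\delta<\frac12$.

Both rules declare a signal at the new points. By the equality in (A.1), rule $q$ is optimal and strictly better than rule $j$ at every $\gamma$. Yet the expected log ratio of their mixture densities is

$$\text{const}+\frac{p_1}{4}\bigl[\log4\delta+\log(2-4\delta)\bigr],$$

where the constant is finite and independent of $\delta$. For small $\delta$ this is negative, and the posterior weight of $q$ tends to zero.

### 4. The Stochastic Ordering Used in Ref. 1 Can Fail

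Equation (C.38) of Ref. 1 asserts that $M(\ell_q>a)>M(\ell_j>a)$ for all $a>0$. Take $F=N(1,1)$, $q=1$, and $j=-2$. Rule $q$ is optimal and strictly better at every $\gamma$, and $Z_j$ is integrable. But as $a\to\infty$,

$$M(\ell_q>a)=M\bigl(x>\tfrac12+\log a\bigr)=e^{-(1/2+o(1))\log^2a},$$

$$M(\ell_j>a)=M\bigl(x<-1-\tfrac12\log a\bigr)=e^{-(1/8+o(1))\log^2a}.$$

The asserted inequality is reversed for large $a$.

### 5. A Bounded Parameter Set Is Not Enough in Theorem 1

Let $g=1$ on $[0,1]$, let $p_1=\frac12$ and $\gamma=1$, and put

$$f_\theta(x)=\frac{1+\cos(x/\theta)}{1+\theta\sin(1/\theta)},\qquad 0<\theta\le1 .$$

As $\hat\theta\to0$, the Riemann–Lebesgue lemma shows that the risk of every fixed decision region tends to $\frac12$. Meanwhile

$$\rho^*(1)=\frac12-\frac12\int(f_{\hat\theta}-1)^+\longrightarrow\frac12-\frac1{2\pi}.$$

No finite candidate set suffices when $\epsilon<1/(2\pi)$.
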